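# Identification of the drift parameter sign for fractional Ornstein–Uhlenbeck process from a moving window

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each moment $t$, the sign ($-1$, $0$ or $1$) of the drift parameter $\theta$ of a fractional Ornstein–Uhlenbeck process has to be announced from the trajectory on $[t-w(t),t]$ alone. With probability one, the announcements must eventually be correct. For every Hurst parameter $H\in(0,1)$ we give an integral condition on $w$ that is necessary and sufficient for this to be possible. The critical window for separating $\theta=0$ from $\theta\le -b$ has length $4(1-H+\sqrt{1-H})\,b^{-1}\log t$, and we also find the second-order term. In addition, we prove that the $k$ values $X_{t/k},X_{2t/k},\dots,X_t$ suffice if and only if $kH>1$.

## 1. Introduction

On a probability space $(\Omega,\mathcal F,\mathbf P)$, take a continuous two-sided fractional Brownian motion $B^H$ with known Hurst parameter $H\in(0,1)$, normalized by $\mathbf E(B^H_t-B^H_s)^2=|t-s|^{2H}$. The fractional Ornstein–Uhlenbeck process [6] is the solution of
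$$X_t=x_0+\theta\int_0^tX_s\,ds+B^H_t,\qquad t\ge0,\tag{1}$$
where $x_0\in\mathbb R$ is fixed and $\theta\in\mathbb R$ is unknown.

Kukush, Mishura and Ralchenko [15] showed that $\log^+\log|X_t|/\log t$ tends a.s. to $1$ if $\theta>0$ and to $0$ otherwise. Their proof rests on the almost sure relations [15, Lemmas 5.4 and 5.5]
$$e^{-\theta t}X_t\to\xi_\theta\ne0\quad(\theta>0),\qquad X_t=O(t^H\log^2t)\quad(\theta\le0).\tag{2}$$
Thus the current value of the process eventually reveals whether $\theta$ is positive. They point out that their method does not test $\theta=0$ against $\theta\neq0$. If the error probabilities only have to tend to zero, this is easy to repair by comparing $|X_t|$ with $\log t$ and with $t$. In the almost sure sense the repair fails, because $B^H$ keeps returning to the origin. We ask how much of the trajectory one must see in order to recognize all three signs almost surely.

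Let $w$ be a non-decreasing function on $[2,\infty)$ with $0\le w(t)\le t$. A *$w$-rule* is a family of decisions $D_t\in\{-1,0,1\}$, where $D_t$ is a Borel function of $\{X_s,\ t-w(t)\le s\le t\}$. This function may depend on $t$ in an arbitrary way. A rule is *correct at $\theta$* if, for this value of the parameter, almost surely $D_t=\operatorname{sign}\theta$ for all sufficiently large $t$.

When the whole trajectory on $[0,t]$ is available, strongly consistent estimators of $\theta$ are given in [11, 13, 15], and tests of $\theta=0$ in [17, 20]. General conditions for deciding between hypotheses with finitely many errors were obtained by Dembo and Peres [8] and Nobel [18], also with the whole sample at hand. Unit root tests in rolling windows proportional to the sample size appear in [3].

Two lines of work are technically closest to ours. The first is the Erdős–Rényi law [10] and its refinement by Deheuvels, Devroye and Lynch [7], which describe moving sums of independent variables over logarithmic windows. The second is the work of Bercu, Coutin and Savy on sharp large deviations of the maximum likelihood estimator, for $\theta<0$, $H>1/2$ in [4] and for $\theta\ge0$, $H=1/2$ in [5]. These results concern particular statistics. We are not aware of an earlier bound, valid for all rules, on the window needed in the model (1), even for $H=1/2$.

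For $b>0$ put
$$a(t,w)=\frac1{t^H\sqrt{\log t}}\exp\left\{-\frac{b^2w^2}{8(bw+2H\log t)}\right\},\qquad \mathcal I(b,w)=\int_2^\infty a(t,w(t))\,dt.$$
Our main result is the following dichotomy (Theorems 2.5 and 2.8).

- If $\mathcal I(b,w)<\infty$, there is a $w$-rule that is correct at every $\theta\in(-\infty,-b]\cup[0,\infty)$.
- If $\mathcal I(b,w)=\infty$, no $w$-rule is correct at both $0$ and $-b$.

The boundary between the two cases lies at
$$bw(t)=\Lambda_H\log t+\Lambda_H'\log\log t,\qquad \Lambda_H=4\left(1-H+\sqrt{1-H}\right),\quad \Lambda'_H=\frac{(1+\sqrt{1-H})^2}{\sqrt{1-H}}.$$
A rule that is correct at every real $\theta$ exists exactly when $w(t)/\log t\to\infty$.

For a single window we use the exponential tilting of Bahadur and Ranga Rao [2] and the spectral theory of Dzhaparidze and van Zanten [9]. The main difficulty is the negative statement. The windows overlap and the process has memory, so we must show that no rule can make its errors cluster.

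Moving windows are treated in Section 2. Section 3 solves the same problem for finitely many observation points, and Section 4 tabulates the constants. Auxiliary facts about Gaussian processes are collected in the Appendix.

The letters $c,C$ denote positive constants that may depend on $H,b,x_0$ and other fixed parameters, but not on time or window length. We write $u\asymp v$ if $cv\le u\le Cv$, and $\hat g(\lambda)=\int e^{i\lambda s}g(s)\,ds$.

## 2. Identification of the sign from a moving window

### 2.1. Test statistic

Fix $b>0$, and let $Y_t=\int_{-\infty}^te^{-b(t-s)}dB^H_s$ be the stationary process with drift parameter $-b$. Its spectral density is [6]
$$f_b(\lambda)=c_H\frac{|\lambda|^{1-2H}}{\lambda^2+b^2},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.$$
That is, $\operatorname{Var}\sum_j p_jY_{s_j}=\int|\sum_j p_je^{i\lambda s_j}|^2f_b\,d\lambda$. If $\sum p_j=0$, the same formula with $f_0$ gives the variance of $\sum p_jB^H_{s_j}$. Note that
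$$f_b=(1-q)f_0,\qquad q(\lambda)=\frac{b^2}{\lambda^2+b^2}.$$

For a number $w>0$, let $\mu_b$ be the law of $Y$ on $C[0,w]$. Let $\mu_0$ be the $\sigma$-finite law of $\{y+B^H_s,\ 0\le s\le w\}$, where the level $y$ is distributed according to Lebesgue measure.

**Lemma 2.1.** *There exist numbers $1=\alpha_0>\alpha_1\ge\alpha_2\ge\dots>0$ and an orthonormal basis $\{\eta_j,\ j\ge0\}$ of the closed span of the coordinates $x(s)$ in $L^2(\mu_b)$ with the following properties.*

*(i) We have $\#\{j:\alpha_j>1/2\}=bw/\pi+O(1)$. For every continuous non-decreasing $F$ on $[0,1]$ with $F(0)=0$,*
$$\Big|\sum_jF(\alpha_j)-\frac w{2\pi}\int_{\mathbb R} F(q(\lambda))\,d\lambda\Big|\le CF(1).$$

*(ii) The measures $\mu_0$ and $\mu_b$ are equivalent, and*
$$\frac{d\mu_0}{d\mu_b}=\kappa e^{S/2},\qquad S=\sum_{j\ge0}\alpha_j\eta_j^2,\qquad \kappa\asymp e^{-bw/2}.\tag{3}$$

*(iii) For $0\le s\le w$ we have $\sum_j\alpha_j\big(\mathbf E\,Y_s\eta_j(Y)\big)^2\ge c_0:=\int qf_b\,d\lambda$.*

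*Proof.* (i) Let $\mathcal L$ be the closed span of $e^{i\lambda s}-1$, $0\le s\le w$, in $L^2(f_0\,d\lambda)$. Let $A$ be the compression to $\mathcal L$ of multiplication by $q$. Mollifying indicators shows that the functions $i\lambda\hat g$ with $g\in C_c^\infty(0,w)$ are dense in $\mathcal L$.

Let $\omega_n=\pi n+O(1)$, $n\in\mathbb Z$, be the real zeros of the Bessel function $J_{1-H}$, and put $\lambda_n=2\omega_n/w$. By [9, Section 7], the reproducing kernels at the points $\lambda_n$ form an orthogonal basis of the space $\{\varphi/(i\lambda):\varphi\in\mathcal L\}$. Equivalently, there are $p_n>0$ such that $i\lambda\hat g\mapsto(p_n\hat g(\lambda_n))_n$ extends to a unitary map of $\mathcal L$ onto $\ell^2(\mathbb Z)$.

Suppose that $g\in C_c^\infty(0,w)$ and $\int e^{bs}g(s)\,ds=0$. Then $g=\psi'+b\psi$ with $\psi\in C_c^\infty(0,w)$, so $q|\hat g|^2=b^2|\hat\psi|^2$. Hence
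$$\langle A(i\lambda\hat g),i\lambda\hat g\rangle=b^2\|i\lambda\hat\psi\|^2=\sum_nq(\lambda_n)\,p_n^2|\hat g(\lambda_n)|^2.$$
Thus the quadratic forms of $A$ and of the diagonal operator with entries $q(\lambda_n)$ agree on a closed subspace of codimension at most one. By the min–max principle, $A$ is of trace class, and the eigenvalue counting functions of the two operators differ by at most one.

Let $\alpha_j$, $j\ge1$, be the eigenvalues of $A$. They lie in $(0,1)$ because $0<q<1$ a.e. Uniformly in $w$ and $u\in(0,1)$,
$$\#\{j\ge0:\alpha_j>u\}=\frac w{2\pi}\operatorname{Leb}\{q>u\}+O(1).$$
It remains to take $u=1/2$, and to integrate against $dF(u)$.

(ii) Since $q$ is even, we can choose an orthonormal eigenbasis $\varphi_j$ of $A$ in the real closed span of the functions $e^{i\lambda s}-1$. Approximate $\varphi_j$ sufficiently fast by finite combinations of these functions. Since $f_b\le f_0$, the corresponding combinations of increments converge a.s. both for $B^H$ and for $Y$. Denote the limit functional by $\zeta_j$.

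For both processes the $\zeta_j$ are independent centered normal variables. Their variances are $1$ for $B^H$ and $1-\alpha_j$ for $Y$. In both cases the increments are recovered from the $\zeta_j$ by the same series. Put $\eta_j=\zeta_j/\sqrt{1-\alpha_j}$. As $\sum\alpha_j<\infty$, Kakutani's theorem shows that the law of the increments of $B^H$ has the density
$$\prod_{j\ge1}\sqrt{1-\alpha_j}\;e^{\alpha_j\eta_j^2/2}$$
with respect to the law of the increments of $Y$.

Next consider the level. Let $\sigma^2$ be the conditional variance of $Y_0$ given the increments of $Y$ on $[0,w]$. Divide $[0,w]$ into $l$ equal parts, where $l$ is a power of two. On this grid, let $\Sigma_l$ be the covariance matrix of the $l+1$ values of $Y$, and $\Gamma_l$ that of the $l$ increments of $B^H$. Let $\Pi_l$ be the projection of $\mathcal L$ onto the span of the grid increments. Then $\Pi_lA\Pi_l\to A$ in trace norm, so
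$$\frac{\det\Sigma_l}{\det\Gamma_l}=\operatorname{Var}(Y_0\mid\text{grid increments of }Y)\,\det(I-\Pi_lA\Pi_l)\longrightarrow\sigma^2\prod_{j\ge1}(1-\alpha_j).$$
By Lemma 5.5, the limit is $\asymp e^{-bw}$. In particular, $\sigma>0$.

Define $\eta_0$ by subtracting from $x(0)$ its $\mu_b$-conditional mean given the increments, and dividing by $\sigma$. The density of Lebesgue measure with respect to the conditional law of $x(0)$ is $\sqrt{2\pi}\,\sigma e^{\eta_0^2/2}$. This proves (3) with $\kappa^2=2\pi\sigma^2\prod_{j\ge1}(1-\alpha_j)$.

(iii) Write $Y_s=\sum_j\gamma_j\eta_j(Y)$, and put
$$\varphi=\sum_{j\ge1}\sqrt{1-\alpha_j}\,\gamma_j\varphi_j,\qquad d=\|\varphi\|^2=\sum_{j\ge0}(1-\alpha_j)\gamma_j^2.$$
The functional of $Y$ corresponding to $\varphi$ is $\sum(1-\alpha_j)\gamma_j\eta_j(Y)$. Its covariance with $Y_s$ equals $d$. Hence
$$d=\int\varphi\, e^{-i\lambda s}f_b\,d\lambda\le\sqrt d\,\Big(\int f_b^2/f_0\,d\lambda\Big)^{1/2},$$
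so $d\le\int(1-q)f_b\,d\lambda$. Finally, $\sum\alpha_j\gamma_j^2=\int f_b\,d\lambda-d\ge c_0$. ∎

**Remark 2.2.** We fix a Borel version of the statistic $S$. By martingale convergence, $S(x)$ is a.e. the limit of $\mathbf x^\top\Sigma_l^{-1}\mathbf x-(\nabla\mathbf x)^\top\Gamma_l^{-1}\nabla\mathbf x$. Here $\mathbf x$ and $\nabla\mathbf x$ are the vectors of grid values and grid increments of $x$. For $H=1/2$, Girsanov's theorem gives
$$S(x)=b^2\int_0^wx(s)^2ds+b\,x(0)^2+b\,x(w)^2.$$

Now let $w_n\asymp\log n$, and apply the above construction with $w=w_n$. All statements below concern sufficiently large $n$. Put
$$a_n=a(n,w_n),\qquad y_n=bw_n+2H\log n,\qquad u_n=\frac{bw_n}{2y_n}\in[c,\tfrac12],\qquad z_n=1-u_n^2.$$
Define a Gaussian probability measure by
$$d\nu_n=Z_n^{-1}e^{z_nS/2}d\mu_b,\qquad Z_n=\prod_{j\ge0}(1-z_n\alpha_j)^{-1/2}.$$
Under $\nu_n$ the $\eta_j$ are independent and centered, with variances $(1-z_n\alpha_j)^{-1}\in[1,C]$.

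Write $X^{(n)}=\{X_{n-w_n+s},\ 0\le s\le w_n\}$, and define $Y^{(n)}$ in the same way. Let $P_n$ be the law of $X^{(n)}$ for $\theta=0$. Given the increments of $B^H$ in the window, the variable $B^H_{n-w_n}$ is normal. Its conditional mean $\ell_n$ is a linear functional of these increments with variance at most $n^{2H}$. Its conditional variance satisfies $v_n\asymp n^{2H}$, by Lemma 5.1(i). Therefore
$$\frac{dP_n}{d\mu_0}(x)=\frac1{\sqrt{2\pi v_n}}\exp\left\{-\frac{(x(0)-x_0-\ell_n(x))^2}{2v_n}\right\}\le Cn^{-H}.\tag{4}$$

**Lemma 2.3.** *The density of $S$ under $\nu_n$ is at most $C/\sqrt{w_n}$ everywhere, and at least $c/\sqrt{w_n}$ on $[y_n,y_n+1]$. Furthermore,*
$$\frac{d\mu_b}{d\nu_n}\asymp a_n\sqrt{w_n}\,e^{-z_n(S-y_n)/2},\qquad n^{-H}\frac{d\mu_0}{d\nu_n}\asymp a_n\sqrt{w_n}\,e^{u_n^2(S-y_n)/2}.\tag{5}$$
*Consequently, $\mu_b(S>y_n)\le Ca_n$ and $P_n(S\le y_n)\le Ca_n$.*

*Proof.* By Lemma 2.1(i),
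$$\int S\,d\nu_n=\frac{w_n}{2\pi}\int\frac{b^2\,d\lambda}{\lambda^2+u_n^2b^2}+O(1)=y_n+O(1).$$
The density bounds now follow from Lemma 5.4. Lemma 2.1(i) also gives
$$\log Z_n=\frac{w_n}{4\pi}\int\log\frac{\lambda^2+b^2}{\lambda^2+u_n^2b^2}\,d\lambda+O(1)=\frac{(1-u_n)bw_n}2+O(1).$$
Since $u_n^2y_n/2=u_nbw_n/4=b^2w_n^2/(8y_n)$, we obtain
$$Z_ne^{-z_ny_n/2}\asymp n^{-H}e^{-b^2w_n^2/(8y_n)}\asymp a_n\sqrt{w_n}.\tag{6}$$
This is the first relation in (5). The second follows from it, because (3) gives $n^{-H}d\mu_0/d\mu_b\asymp e^{(S-y_n)/2}$. For the last assertion, integrate (5) over $\{S>y_n\}$ and $\{S\le y_n\}$ respectively, using the density bound and (4). ∎

### 2.2. The case $\mathcal I(b,w)<\infty$

We first reduce to windows of logarithmic length. The fraction $b^2w^2/(8(bw+2H\log t))$ increases in $w$, with derivative at most $b/8$. Its derivative with respect to $\log t$ is at most $H/4$ in absolute value. Hence, for every non-decreasing $w$,
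$$a(t,w(t))\le Ca(s,w(s)),\qquad s\le t\le2s.\tag{7}$$
In particular, $\mathcal I(b,w)$ converges if and only if $\sum_na(n,w(n))$ does. Put
$$\tilde w(t)=\min\Big\{\max\Big\{w(t),\tfrac{1-H}b\log t\Big\},\ \tfrac{10}b\log t\Big\}.$$

Suppose that $bw(t)\le(1-H)\log t$ for arbitrarily large $t$. At such points,
$$a(t,w(t))\ge a(t,\tilde w(t))\ge t^{-H-(1-H)/8}(\log t)^{-1/2}.$$
Applying (7) on $[t/2,t]$, we see that $\mathcal I(b,w)=\mathcal I(b,\tilde w)=\infty$. On the other hand, at large points where $bw(t)\ge10\log t$, both integrands are at most $t^{-1-H}$.

It follows that $\mathcal I(b,w)$ and $\mathcal I(b,\tilde w)$ always converge or diverge together. If they converge, then $\tilde w(t)\le w(t)$ for all large $t$.

**Algorithm 2.4.** For large $t$, the decision $D_t$ is made as follows.

1. If $|X_t|>t$, put $D_t=1$.
2. Otherwise take $n=\lfloor t\rfloor$ and $w_n=\tilde w(n)-1$, and evaluate $S(X^{(n)})$.
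3. Put $D_t=-1$ if $S(X^{(n)})\le bw_n+2H\log n$, and $D_t=0$ otherwise.

**Theorem 2.5.** *If $\mathcal I(b,w)<\infty$, then Algorithm 2.4 is a $w$-rule that is correct at every $\theta\in(-\infty,-b]\cup[0,\infty)$.*

*Proof.* For large $t$ we have $[n-w_n,n]\subset[t-w(t),t]$. Shortening the window by one changes $a$ by a bounded factor, so $\sum a_n<\infty$.

By (2), step 1 eventually always applies if $\theta>0$, and eventually never applies if $\theta\le0$. For $\theta=0$, correctness now follows from Lemma 2.3 and the Borel–Cantelli lemma.

Let $\theta=-b'\le-b$. By Lemma 2.1(ii), $\mu_{b'}$ is equivalent to $\mu_b$. Since $f_{b'}\le f_b$, the sequence $(\eta_j)$ constructed for $b$ is centered Gaussian under $\mu_{b'}$, with covariance dominated by the identity. By Anderson's inequality [1], decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set. Applying this to the partial sums of $S$ and passing to the limit, we get
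$$\mu_{b'}(S>y_n)\le\mu_b(S>y_n)\le Ca_n.\tag{8}$$
Thus, for the stationary process with parameter $-b'$, step 3 fails for only finitely many $n$ a.s. Lemma 5.3 transfers this conclusion to $X$. ∎

### 2.3. The case $\mathcal I(b,w)=\infty$

In this subsection $w_n=\tilde w(n)$, and all sums start from a sufficiently large index. We have
$$L_N:=\sum_{n\le N}a_n\to\infty.$$

We shall use sets of paths on which the two hypotheses have comparable likelihoods. For a constant $M$, let $G_n$ consist of all $x\in C[0,w_n]$ such that $y_n\le S(x)\le y_n+1$ and
$$|x(0)-\ell_n(x)|\le Mn^H,\qquad |x(w_n)|\le M,\qquad |x(w_n-2^i)|\le M(i+1)\ \text{ for }0\le i\le\log_2w_n.\tag{9}$$

**Lemma 2.6.** *For a sufficiently large fixed $M$, we have $dP_n/d\mu_b\asymp1$ on $G_n$, and*
$$\mu_b(G_n)\asymp P_n(G_n)\asymp n^{-H}\mu_0(G_n)\asymp a_n.$$

*Proof.* The $\nu_n$-variance of a linear functional is at most $C$ times its $\mu_b$-variance. The latter is bounded for the coordinates. For $\ell_n$ it is at most $n^{2H}$, since $f_b\le f_0$. By Chebyshev's inequality, the $\nu_n$-probabilities of violating the individual conditions (9) sum to at most $C/M^2$.

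Each condition involves one linear functional. Given this functional, $S$ has density at most $C/\sqrt{w_n}$, by Lemma 5.4. Together with Lemma 2.3, this gives
$$(c-CM^{-2})/\sqrt{w_n}\le\nu_n(G_n)\le C/\sqrt{w_n},$$
with constants independent of $M$. Fix $M$ so that the left side is positive. By (4) and (9), $dP_n/d\mu_0\asymp n^{-H}$ on $G_n$. The assertions now follow from (5). ∎

**Lemma 2.7.** *Let either $\mathcal G_n=\{X^{(n)}\in G_n\}$ for all $n$, with $\theta=0$, or $\mathcal G_n=\{Y^{(n)}\in G_n\}$ for all $n$. Then, for large $N$,*
$$\sum_{n,m\le N}\mathbf P(\mathcal G_n\cap\mathcal G_m)\le CL_N^2.$$

*Proof.* The diagonal terms contribute $O(L_N)$. Let $n<m$ and $r=m-n$. Call the pair *distant* if $r\ge(\log m)^{3/(1-H)}$, and *close* otherwise. For a close pair,
$$d:=\min\{r,w_m\}\ge cr^{(1-H)/3}.\tag{10}$$
The filtration $\mathcal F_t$ used below is defined in Section 5.1.

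*Step 1: distant pairs.* We use Nelson's hypercontractivity theorem in the following form [12, Chapter 5]. Suppose that the correlations between the elements of two jointly Gaussian spaces are at most $\rho$, and that $g,g'$ are $[0,1]$-valued variables measurable with respect to these spaces. Then
$$\mathbf E\,gg'\le(\mathbf Eg\;\mathbf Eg')^{1/(1+\rho)}.$$

The gap between the windows is at least $r/2$. By Lemma 5.2, we can take $\rho\le Cw_m^2r^{H-1}\le C/\log m$, both for the values of $Y$ and for the increments of $B^H$ in the two windows. Since $a_na_m\ge m^{-C}$, the exponent $1/(1+\rho)$ costs only a constant factor. For $Y$ this gives
$$\mathbf P(\mathcal G_n\cap\mathcal G_m)\le Ca_na_m,$$
and these terms sum to $O(L_N^2)$.

For $\theta=0$, let $\mathcal A$ be the $\sigma$-field generated by the increments within the two windows. Lemma 5.1(i) gives
$$\operatorname{Var}(X_m-X_n\mid\mathcal A)\ge cr^{2H},\qquad\operatorname{Var}(X_n\mid\mathcal A,\,X_m-X_n)\ge cn^{2H}.$$
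So the conditional density of $(X_n,X_m)$ given $\mathcal A$ is at most $C(nr)^{-H}$.

Let $g_n$ be the Lebesgue measure of the set of terminal values which, combined with the observed increments in the $n$th window, produce a path in $G_n$. Then $0\le g_n\le2M$ and $\mathbf Eg_n=\mu_0(G_n)\le Cn^Ha_n$. Hypercontractivity yields
$$\mathbf P(\mathcal G_n\cap\mathcal G_m)\le C(nr)^{-H}\,\mathbf E\,g_ng_m\le Ca_na_m(m/r)^H.$$
The terms with $m\ge2n$ sum to $O(L_N^2)$. For the other terms, two applications of (7) give
$$\sum_{n<m<2n}a_m(m/r)^H\le Cna_n\le CL_n.$$
Hence these terms also contribute $O(L_N^2)$.

*Step 2: close pairs, $\theta=0$.* Take the integers $i\ge0$ with $2^{i+1}\le d$. Given $\mathcal F_{m-2^{i+1}}\supset\mathcal F_n$, the variable $X_{m-2^i}$ is normal with variance $c2^{2iH}$. Successive conditioning, (9) and (10) give
$$\mathbf P(\mathcal G_m\mid\mathcal F_n)\le\prod_{i:\,2^{i+1}\le d}C(i+1)2^{-iH}\le Ce^{-c\log^2d}\le Cr^{-2}.$$
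These pairs contribute $O(L_N)$.

*Step 3: close pairs, the process $Y$.* In the Gaussian Hilbert space of $Y$, consider the trace class operators
$$K_n=z_n\sum_j\alpha_j\,\eta_j(Y^{(n)})\otimes\eta_j(Y^{(n)}),\qquad K=\tfrac12(K_n+K_m),\qquad\Delta=K_m-K_n,$$
where the $\alpha_j,\eta_j$ in $K_n$ correspond to $w=w_n$. The Gaussian quadratic form associated with $K$ is
$$Q=\tfrac12\big(z_nS(Y^{(n)})+z_mS(Y^{(m)})\big).$$
On $\mathcal G_n\cap\mathcal G_m$ it belongs to $[\bar y,\bar y+1]$, where $\bar y=(z_ny_n+z_my_m)/2$.

We have $K_m/2\le K\le(1-c)I$. In particular, at least $cw_m$ eigenvalues of $K$ exceed $3/16$. By Lemma 5.4, $Q$ has density at most $C/\sqrt{w_m}$ under the probability measure proportional to $e^{Q/2}d\mathbf P$. Hence
$$\mathbf P(\mathcal G_n\cap\mathcal G_m)\le Cw_m^{-1/2}e^{-\bar y/2}\det(I-K)^{-1/2}.$$

For $0\le t\le1$, put $V_t=I-K_n-t\Delta$. The second derivative of $-\log\det V_t$ equals $\|V_t^{-1/2}\Delta V_t^{-1/2}\|_2^2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Since $0<V_t\le I$, it is at least $\|\Delta\|_2^2$. Therefore
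$$\det(I-K)^{-1/2}\le\sqrt{Z_nZ_m}\,e^{-\|\Delta\|_2^2/16}.$$
By (6) and the inequality $w_n\le w_m$,
$$\mathbf P(\mathcal G_n\cap\mathcal G_m)\le C\sqrt{a_na_m}\,e^{-\|\Delta\|_2^2/16}.\tag{11}$$

It remains to bound $\|\Delta\|_2$ from below. Let $s$ run through the $\lfloor d/2\rfloor$ consecutive integers $m,m-1,\dots$. These points lie in the $m$th window and satisfy $s-n\ge d/2$. By Lemmas 2.1(iii) and 5.2(i),
$$\langle K_mY_s,Y_s\rangle\ge\tfrac34c_0,\qquad\langle K_nY_s,Y_s\rangle\le\mathbf E\big[\mathbf E(Y_s\mid\mathcal F_n)^2\big]\le Cd^{2H-2}.$$
Put $U=\sum_sY_s\otimes Y_s$. For large $d$ we get $\operatorname{tr}(\Delta U)\ge cd$. On the other hand, Lemma 5.2(i) gives
$$\|U\|_2^2=\sum_{s,s'}(\mathbf EY_sY_{s'})^2\le Cd^{1+H}.$$
By the Cauchy–Schwarz inequality, $\|\Delta\|_2^2\ge cd^{1-H}-C$ for all $d$. Now (10) and (11) imply
$$\mathbf P(\mathcal G_n\cap\mathcal G_m)\le C(a_n+a_m)r^{-2}.$$
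These pairs also contribute $O(L_N)$. ∎

**Theorem 2.8.** *If $\mathcal I(b,w)=\infty$, then no $w$-rule is correct at both $\theta=0$ and $\theta=-b$. This remains true if decisions are required only at integer moments.*

*Proof.* Let $\mathcal N=\{n:bw(n)\le10\log n\}$. Then $\sum_{n\notin\mathcal N}a_n<\infty$. For $n\in\mathcal N$ we have $w(n)\le w_n$, so any $w$-rule satisfies $\{D_n=-1\}=\{X^{(n)}\in\mathcal D_n\}$ for some Borel set $\mathcal D_n$. For $n\in\mathcal N$ consider the events
$$E_n'=\{X^{(n)}\in G_n\cap\mathcal D_n\}\quad(\text{with }\theta=0),\qquad E_n''=\{Y^{(n)}\in G_n\setminus\mathcal D_n\},$$
and let both be empty for other $n$.

By Lemma 2.6, $\mathbf P(E_n')+\mathbf P(E_n'')\ge ca_n$ for $n\in\mathcal N$. Hence one of the two sequences, call it $E_n$, satisfies $\sum_{n\le N}\mathbf P(E_n)\ge cL_N$ for infinitely many $N$.

The Kochen–Stone lemma [14] states that, if $\sum\mathbf P(E_n)=\infty$, then
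$$\mathbf P(E_n\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{n\le N}\mathbf P(E_n)\big)^2}{\sum_{n,m\le N}\mathbf P(E_n\cap E_m)}.\tag{12}$$
Since $E_n\subset\mathcal G_n$, Lemma 2.7 shows that the right side is positive.

If $E_n=E_n'$, the rule is not correct at $0$. If $E_n=E_n''$, then with positive probability $Y^{(n)}\notin\mathcal D_n$ for infinitely many $n\in\mathcal N$. By Lemma 5.3 the same holds for $X$ with $\theta=-b$, so the rule is not correct at $-b$. ∎

### 2.4. The shortest window

**Corollary 2.9.** *(i) Let $bw(t)=\Lambda\log t+\Lambda'\log\log t$ for large $t$, where $\Lambda>0$. A $w$-rule that is correct on $(-\infty,-b]\cup[0,\infty)$ exists if and only if either $\Lambda>\Lambda_H$, or $\Lambda=\Lambda_H$ and $\Lambda'>\Lambda_H'$.*

*(ii) A $w$-rule that is correct at every $\theta\in\mathbb R$ exists if and only if $w(t)/\log t\to\infty$.*

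*Proof.* (i) The function $h(\Lambda)=\Lambda^2/(8(\Lambda+2H))$ is increasing. Taylor's formula gives
$$a(t,w(t))\asymp t^{-H-h(\Lambda)}(\log t)^{-1/2-h'(\Lambda)\Lambda'}.$$
Put $p=\sqrt{1-H}$. Then $\Lambda_H=4p(1+p)$, $\Lambda_H+2H=2(1+p)^2$ and $\Lambda_H+4H=4(1+p)$. Hence
$$h(\Lambda_H)=1-H,\qquad h'(\Lambda_H)=\frac p{2(1+p)^2}=\frac1{2\Lambda_H'}.$$
The claim follows from Theorems 2.5 and 2.8.

(ii) Suppose that $\liminf w(t)/\log t<\infty$. For small $b$ we then have $bw(t)\le(1-H)\log t$ at arbitrarily large $t$. So $\mathcal I(b,w)=\infty$, and Theorem 2.8 applies.

Conversely, let $w(t)/\log t\to\infty$. For $b=1/i$ we eventually have $b\tilde w(t)=10\log t$, and hence $a_n\le C_in^{-1-H}$. Choose an increasing sequence $n_i$ such that for $n\ge n_i$ this window is shorter than both $w(n)$ and $n/2$, and the error bounds in Lemma 2.3 and (8) are below $n^{-1-H/2}$. Use Algorithm 2.4 with $b=1/i$ when $n_i\le\lfloor t\rfloor<n_{i+1}$. The proof of Theorem 2.5 then applies to every fixed $\theta$. ∎

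**Remark 2.10.** If $\mathcal I(b,w)=\infty$, then no estimator of $\theta$ computed from the window is strongly consistent at both $0$ and $-b$. Otherwise, comparing it with $-b/2$ would contradict Theorem 2.8.

## 3. Identification of the sign from finitely many values

We now restrict the number of observed values. Fix an integer $k\ge1$ and $\gamma\in(0,1]$. Suppose that at the moment $t\ge1$ we observe only
$$V(t)=\big(X_{\tau_1(t)},\dots,X_{\tau_k(t)}\big),\qquad\tau_i(t)=t-\frac{k-i}k\,t^\gamma.$$
For $\gamma=1$ these are the values $X_{t/k},X_{2t/k},\dots,X_t$. Note that $\tau_1(t)\ge t/k$ and $1/k\le\tau_i'(t)\le1$. Put
$$\beta=H\big(1+(k-1)\gamma\big).$$

**Algorithm 3.1.**

1. If $|X_t|>t$, put $D_t=1$.
2. If $\max_i|X_{\tau_i(t)}|\le\log t$, put $D_t=-1$.
3. In all other cases put $D_t=0$.

**Theorem 3.2.** *(i) If $\beta>1$, then Algorithm 3.1 is correct at every $\theta\in\mathbb R$.*

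*(ii) If $\beta\le1$ and $b>0$, then no family of Borel functions $D_t$ of $V(t)$ is correct at both $0$ and $-b$.*

*Proof.* First let $\theta=0$, and put $\tau_0=0$. Normalize the $k$ increments $B^H_{\tau_i(n)}-B^H_{\tau_{i-1}(n)}$ to unit variance. By Lemma 5.1(i), the determinant of their covariance matrix is bounded away from zero. So its eigenvalues lie in $[c,k]$. Consequently, the density of $V(n)$ is at most $Cn^{-\beta}$ everywhere, and at least $cn^{-\beta}$ on any fixed cube.

(i) The case $\theta>0$ follows from (2). For $\theta=-b<0$ we have $X_t=Y_t+e^{-bt}(x_0-Y_0)$. The variable $\sup_{[0,1]}|Y|$ has Gaussian tails, so the Borel–Cantelli lemma gives $\sup_{s\le t}|X_s|=O(\sqrt{\log t})$ a.s. Thus eventually $D_t=-1$.

Let $\theta=0$. By (2), eventually $D_t\ne1$. The same Borel–Cantelli argument shows that, for large $n$, the increments of $B^H$ over subintervals of $[0,n+1]$ of length at most one do not exceed $\log n$ in absolute value. Hence a decision $-1$ at some $t\in[n,n+1)$ forces $V(n)\in[-3\log n,3\log n]^k$. This event has probability at most $Cn^{-\beta}\log^kn$, which is summable.

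(ii) Let $\{D_n=-1\}=\{V(n)\in\mathcal D_n\}$, and suppose that the rule is correct at $-b$. For this parameter, $V(n)$ is Gaussian, its mean tends to zero, and its covariance matrix tends to $\operatorname{Var}(Y_0)I$. So the laws of $V(n)$ are tight and have uniformly bounded densities for large $n$. Since $\mathbf P(V(n)\in\mathcal D_n)\to1$, there is $M$ such that
$$\operatorname{Leb}\big(\mathcal D_n\cap[-M,M]^k\big)\ge c\quad\text{for large }n.$$

Now take $\theta=0$ and $E_n=\{V(n)\in\mathcal D_n\cap[-M,M]^k\}$. Then $\mathbf P(E_n)\asymp n^{-\beta}$. For $m>n$, let $\rho_i$ be the distance from $\tau_i(m)$ to the set
$$\{0,\ \tau_1(n),\dots,\tau_k(n),\ \tau_1(m),\dots,\tau_{i-1}(m)\}.$$
Lemma 5.1(ii) and successive conditioning give
$$\mathbf P(E_m\mid E_n)\le C\prod_{i=1}^k(1+\rho_i)^{-H}.$$

Put $\delta=\min_{i,j}|\tau_i(m)-\tau_j(n)|\le m-n$. If $m-n\ge2m^\gamma$, then $\rho_1\ge\delta/2$, and $\rho_i=m^\gamma/k\ge\delta^\gamma/k$ for $i\ge2$. If $m-n<2m^\gamma$, then $\rho_i\ge\delta/(2k)$ for all $i$. Since $kH\ge\beta$, in both cases
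$$\mathbf P(E_m\mid E_n)\le C(1+\delta)^{-\beta}\le C\sum_{i,j}\big(1+|\tau_i(m)-\tau_j(n)|\big)^{-\beta}.$$
For fixed $i$, the points $\tau_i(m)$ are at least $1/k$ apart. Therefore
$$\sum_{n<m\le N}\mathbf P(E_m\mid E_n)\le C\sum_{r\le N}r^{-\beta}$$
for each $n$. As $\beta\le1$, inequality (12) shows that $E_n$ occurs infinitely often with positive probability. So the rule is not correct at $0$. ∎

**Remark 3.3.** For $k=1$ we have $\beta=H<1$. Hence no function of $t$ and $X_t$ separates $\theta=0$ from $\theta<0$ almost surely, and in this sense the limitation of the statistic in [15] is unavoidable. For $\gamma=1$ the criterion reads $kH>1$. Two values suffice exactly when $H>1/2$, and the classical Ornstein–Uhlenbeck process requires three.

## 4. Numerical illustrations

Table 1 lists the constants of Corollary 2.9 and the least number of points allowed by Theorem 3.2. The entries are computed from the formulas above. Both the critical window and the required number of points decrease as $H$ grows, because $B^H$ then spends less time near the origin.

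**Table 1.** Critical constants and least values of $k$ for various $H$

| $H$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $\Lambda_H$ | 7.395 | 6.778 | 6.147 | 5.498 | 4.828 | 4.130 | 3.391 | 2.589 | 1.665 |
| $\Lambda_H'$ | 4.003 | 4.012 | 4.032 | 4.066 | 4.121 | 4.214 | 4.373 | 4.683 | 5.479 |
| $k$ for $\gamma=1$ | 11 | 6 | 4 | 3 | 3 | 2 | 2 | 2 | 2 |
| $k$ for $\gamma=1/2$ | 20 | 10 | 6 | 5 | 4 | 3 | 2 | 2 | 2 |

## 5. Appendix

### 5.1. Conditional variances and decay of dependence

We use the Mandelbrot–Van Ness representation [16]
$$B^H_t=C_H\int_{\mathbb R}\big[(t-v)_+^{H-1/2}-(-v)_+^{H-1/2}\big]dW_v.$$
Let $\mathcal F_t$ be generated by the increments of the Wiener process $W$ on $(-\infty,t]$. Then $\operatorname{Var}(B^H_{t+s}-B^H_t\mid\mathcal F_t)=cs^{2H}$. In this subsection $\|\cdot\|$ is the norm in $L^2(\Omega)$.

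The first lemma collects standard nondeterminism properties.

**Lemma 5.1.** *(i) For $s<t$, the conditional variance of $B^H_t-B^H_s$, given all increments over intervals disjoint from $(s,t)$, is at least $c(t-s)^{2H}$.*

*(ii) For $0<\rho\le t$ we have $\operatorname{Var}(B^H_t\mid B^H_s,\ |s-t|\ge\rho)\ge c\rho^{2H}$.*

*(iii) $v_*:=\operatorname{Var}(Y_0\mid B^H_s,\ s\ge0)>0$.*

*Proof.* Part (ii) is due to Pitt [19, Lemma 7.1]. For the other parts, fix a smooth probability density $\chi$ supported in $(-1,0)$. Since $\int|\hat\chi|^2|\lambda|^{2H-1}d\lambda<\infty$, Plancherel's identity and the Cauchy–Schwarz inequality give
$$\Big(\int g\chi\,ds\Big)^2\le C\int|\hat g|^2|\lambda|^{1-2H}d\lambda\le C\,\mathbf E\Big(\int g\,dB^H\Big)^2.$$
For (i), apply this to step functions $g$ equal to $1$ on $(-1,0)$, and use scaling and stationarity of increments. For (iii), take $g=e^{bs}$ on $(-\infty,0)$, continued by any step function on $[0,\infty)$. ∎

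**Lemma 5.2.** *(i) For $s\ge0$, both $\|\mathbf E(Y_{t+s}\mid\mathcal F_t)\|$ and $|\mathbf EY_tY_{t+s}|$ are at most $C(1+s)^{H-1}$.*

*(ii) Let $g\ge2$ and $w\ge1$. Let $\zeta$ be a linear combination of values of $Y$, or of increments of $B^H$, on $[t+g,t+g+w]$. Then*
$$\|\mathbf E(\zeta\mid\mathcal F_t)\|\le Cw^2g^{H-1}\|\zeta\|.$$

*Proof.* The process
$$R_s=\mathbf E(B^H_{t+s}-B^H_t\mid\mathcal F_t)=C_H\int_{-\infty}^t\big[(t+s-v)^{H-1/2}-(t-v)^{H-1/2}\big]dW_v$$
is smooth for $s>0$, with $\|R_s'\|\le Cs^{H-1}$ and $\|R_s''\|\le Cs^{H-2}$. Moreover,
$$F_s:=\mathbf E(Y_{t+s}\mid\mathcal F_t)=e^{-bs}Y_t+\int_0^se^{-b(s-v)}R_v'\,dv.$$
This gives (i). Since $F'=-bF+R'$, the norms of $F_s'$ and $F_s''$ are also at most $Cs^{H-1}$ for $s\ge1$.

Let $\zeta=\sum p_jY_{t+s_j}$. Take a smooth cutoff $\chi$ that equals $1$ on $[g,g+w]$, vanishes outside $[g-1,g+w+1]$, and has its first two derivatives bounded by an absolute constant. Put $\psi=\chi F$. Then $\mathbf E(\zeta\mid\mathcal F_t)=\sum p_j\psi(s_j)$. By Fourier inversion and the Cauchy–Schwarz inequality,
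$$\Big|\sum p_j\psi(s_j)\Big|^2\le C\|\zeta\|^2\int\frac{|\hat\psi|^2}{f_b}\,d\lambda\le C\|\zeta\|^2\Big[\Big(\int|\psi|\,ds\Big)^2+\int|\psi''|^2ds\Big].$$
Here we used that $1/f_b$ is integrable on $[-1,1]$ and is at most $C\lambda^4$ outside this interval. The expectation of the bracket is at most $Cw^2g^{2H-2}$.

For increments of $B^H$, repeat the argument with $f_0$ in place of $f_b$ and $R_s-R_g$ in place of $F_s$. On the support of $\chi$, this process and its first two derivatives have norms at most $Cwg^{H-1}$. So the expectation of the bracket is at most $Cw^4g^{2H-2}$. ∎

**Lemma 5.3.** *Let $\theta=-b$. Suppose that a measurable set of paths is determined by the restriction to $[\tau,\infty)$ for every $\tau$. Then it has the same probability for $X$ and for $Y$.*

*Proof.* On $[\tau,\infty)$, the two processes are the same function of their value at $\tau$ and of the increments of $B^H$ after $\tau$. Given these increments, $X_\tau$ and $Y_\tau$ are normal, and the conditional variance of $Y_\tau$ is $v_*>0$.

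Since $X_\tau-Y_\tau=e^{-b\tau}(x_0-Y_0)\to0$ in $L^2(\Omega)$, the conditional variance of $X_\tau$ tends to $v_*$, and the difference of the conditional means tends to zero in $L^2(\Omega)$. Hence the total variation distance between the laws of the two restricted processes tends to zero as $\tau\to\infty$. ∎

### 5.2. Quadratic forms and determinants

**Lemma 5.4.** *Fix $\varepsilon>0$. Let $Q=\sum\beta_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables, $\beta_j\ge0$ and $\sum\beta_j<\infty$. Suppose that at least $\varepsilon w$ of the $\beta_j$ exceed $\varepsilon$. Then the following holds for large $w$, with constants depending only on $\varepsilon$.*

*(i) The density of $Q$, and its conditional density given any one linear functional of $(\xi_j)$, are at most $C/\sqrt w$.*

*(ii) If in addition $\beta_j\le1/\varepsilon$ for all $j$ and $\sum\beta_j\le w/\varepsilon$, then the density of $Q$ is at least $c/\sqrt w$ within distance $\sqrt w$ of $\mathbf EQ$.*

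*Proof.* (i) Conditionally on a linear functional, $Q$ has the form $\mathrm{const}+\sum(\tilde\beta_j\tilde\xi_j^2+\gamma_j\tilde\xi_j)$ with independent standard normal $\tilde\xi_j$. The $\tilde\beta_j$ are the eigenvalues of the compression of the form to a hyperplane, so at least $\varepsilon w-1$ of them exceed $\varepsilon$. Each summand has a characteristic function of modulus at most $(1+4\tilde\beta_j^2t^2)^{-1/4}$. Thus, with or without conditioning, the characteristic function of $Q$ is bounded in modulus by
$$(1+4\varepsilon^2t^2)^{-(\varepsilon w-1)/4}.$$
The integral of this function is $O(w^{-1/2})$.

(ii) Here $\operatorname{Var}Q\asymp w$. By Lyapunov's theorem, the standardized variable $Q$ converges to the standard normal law along any sequence of such forms with $w\to\infty$. The bound in (i) provides an integrable majorant for the standardized characteristic functions. So the standardized densities converge uniformly to the normal density. ∎

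**Lemma 5.5.** *For fixed $w$, the matrices $\Sigma_l$ and $\Gamma_l$ from the proof of Lemma 2.1 satisfy*
$$v_*-o(1)\le e^{bw}\frac{\det\Sigma_l}{\det\Gamma_l}\le\operatorname{Var}Y_0+o(1),\qquad l\to\infty.$$

*Proof.* Put $\delta=w/l$, $\varepsilon=b\delta$, and
$$\xi_j=Y_{j\delta}-e^{-\varepsilon}Y_{(j-1)\delta},\qquad 1\le j\le l.$$
The passage from the grid values of $Y$ to $(Y_0,\xi_1,\dots,\xi_l)$ has determinant one. Hence
$$\det\Sigma_l=\operatorname{Var}(Y_0\mid\xi)\,\det\operatorname{Cov}\xi.$$
The $\xi_j$ are functionals of $\{B^H_s,\ s\ge0\}$, so the first factor lies in $[v_*,\operatorname{Var}Y_0]$.

The stationary sequence $e^{\varepsilon/2}\delta^{-H}\xi_j$ has the spectral density
$$\phi_\varepsilon(u)=c_H\sum_{k\in\mathbb Z}|u+2\pi k|^{1-2H}\,r_k(\varepsilon),\qquad r_k(\varepsilon)=\frac{4\sin^2(u/2)+4\sinh^2(\varepsilon/2)}{(u+2\pi k)^2+\varepsilon^2},\qquad |u|\le\pi.$$
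The normalized increments of $B^H$ have the spectral density $\phi_0$. Let $T_\varepsilon$ and $T_0$ be the corresponding $l\times l$ covariance matrices. Then
$$\frac{\det\operatorname{Cov}\xi}{\det\Gamma_l}=e^{-bw}\,\frac{\det T_\varepsilon}{\det T_0},$$
and it remains to show that the last ratio tends to one.

The number $r_k(\varepsilon)$ is a weighted mean of $r_k(0)\le1$ and $4\varepsilon^{-2}\sinh^2(\varepsilon/2)\ge1$. So $r_k(\varepsilon)\ge r_k(0)$. For $k\neq0$ the difference is at most $C\varepsilon^2/k^2$. For $k=0$,
$$r_0(\varepsilon)-r_0(0)=\frac{\varepsilon^2}{u^2+\varepsilon^2}\left(\frac{4\sinh^2(\varepsilon/2)}{\varepsilon^2}-\frac{4\sin^2(u/2)}{u^2}\right)\le C\varepsilon^2,$$
while $r_0(0)\ge4/\pi^2$. Thus $0\le\phi_\varepsilon-\phi_0\le C\varepsilon^2(\phi_0+1)$, and therefore
$$0\le T_\varepsilon-T_0\le C\varepsilon^2(T_0+I).$$

Since $\phi_0(u)\ge c|u|^{1-2H}$, the function $1/\phi_0$ is integrable. The diagonal entries of $T_0^{-1}$ are reciprocals of interpolation variances, so they are bounded by Kolmogorov's interpolation formula. Consequently,
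$$0\le\log\frac{\det T_\varepsilon}{\det T_0}\le\operatorname{tr}\,T_0^{-1}(T_\varepsilon-T_0)\le Cl\varepsilon^2\to0.\qquad∎$$
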